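# How Weak Can a Principal Function Be? The Detection Boundary and the Exact Loss of Profile Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** The number of principal functions in a principal varying coefficient model (PVCM; Jiang et al, 2013) is chosen by comparing profile least-squares fits. We ask how strong an additional function must be for this comparison to find it, and whether another procedure needs less. We assume Gaussian errors, a fit that is constant on $N$ cells of the index range, an additional function of the same resolution, and $p\asymp N$ predictors. Their local second moment matrix is Lipschitz in the index, with eigenvalues in $[1,\kappa]$. For every such design, the boundary for consistent detection lies at noncentrality $\sqrt{Np}$, and explicit eigenvalue tests approach it arbitrarily closely. In the worst case over designs, the profile comparison with its best penalty needs $\lambda^*(\kappa)\sqrt{Np}$. Here $\lambda^*(\kappa)=\kappa^2$ if $\kappa^2\le 4/3$, and $\lambda^*(\kappa)=4\sqrt{\kappa^2-1}/(\kappa+\sqrt{\kappa^2-1})$ otherwise. The loss does not depend on $p/N$, and it increases to a factor of two.

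KEY WORDS: detection boundary; generalized likelihood ratio; matrix scaling; principal function; profile least-squares estimation; varying coefficient model.

## 1. INTRODUCTION

Consider a response $Y$, a predictor $X\in\mathbb R^p$ and an index $U\in[0,1]$ that follow the varying coefficient model $Y=X^\top\beta(U)+\varepsilon$ (Hastie and Tibshirani, 1993). To cope with large $p$, Jiang et al (2013) introduced the PVCM,
$$\beta(u)=\theta+B\gamma(u),\tag{1.1}$$
in which $B$ is a $p\times d$ matrix and $\gamma$ collects $d$ principal functions. They fitted it by profile least squares and proved that a BIC-type criterion selects $d$ consistently when the model is fixed. If $\hat\sigma_k^2$ is the residual variance with $k$ principal functions, any criterion of this type prefers $d+1$ to $d$ when
$$\Lambda_n=n\log(\hat\sigma_d^2/\hat\sigma_{d+1}^2)\tag{1.2}$$
exceeds a penalty. In their analysis of the Boston housing data, the two leading eigenvalues of the coefficient functions are about 25.9 and 0.57, and the second function is discarded. It is natural to ask what such a decision can miss.

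The answer depends on $W(u)=E(XX^\top|U=u)$. If $W$ is constant, $\Lambda_n$ is essentially the largest squared singular value of a matrix with white noise. For white noise, the spectral threshold (Baik et al, 2005; Benaych-Georges and Nadakuditi, 2012) is known to be the limit of consistent detection; see Onatski et al (2013) and Montanari et al (2017) for the covariance and symmetric models. When $W$ varies, (1.2) is still the likelihood ratio statistic, so one might expect it to remain optimal.

We show that it does not. We take Gaussian errors, replace the kernel fit by a fit that is constant on $N$ cells, and let $p$ grow in proportion to $N$. Suppose that $W$ is Lipschitz and $I\preceq W(u)\preceq\kappa I$. The detection boundary for one more function at this resolution is then $\sqrt{Np}$, whatever the design. The worst-case boundary of (1.2) is larger by exactly the factor
$$\lambda^*(\kappa)=\begin{cases}\kappa^2,&\kappa^2\le4/3,\\[1mm] \dfrac{4\sqrt{\kappa^2-1}}{\kappa+\sqrt{\kappa^2-1}},&\kappa^2>4/3.\end{cases}\tag{1.3}$$

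Several lines of work are related.

- Fan et al (2001) established the rate optimality of generalized likelihood ratio tests in varying coefficient models of fixed dimension.
- Rank tests were studied by Chen and Fang (2019) in fixed dimension, and by Kargin (2015) for large regressions with a common design. Ding and Yang (2022) allowed independent entries with unequal variances and gave a sufficient signal condition.
- Sharp thresholds under unequal variances are available for block variance profiles with signals drawn from a product prior or spread evenly over the blocks (Behne and Reeves, 2022; Guionnet et al, 2022; Pak et al, 2023; Bandeira et al, 2024).

Here the local covariance matrices need not commute, the loading and the location of the signal are arbitrary, and the first $d$ functions are estimated. To our knowledge, neither the design-free boundary nor the exact loss of the likelihood ratio has been obtained before.

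Section 2 defines the problem and gives the lower bound. Section 3 treats the profile criterion, Section 4 constructs the better test, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. MODEL REPRESENTATION AND THE LIMIT OF DETECTION

We observe $Y_i=X_i^\top\beta(U_i)+\varepsilon_i$, $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors, and we condition on the design. Divide $[0,1]$ into equal cells $I_1,\dots,I_N$ with midpoints $u_j$. A *step function* is a function that is constant on each cell. From now on, $n\hat\sigma_k^2$ is the least residual sum of squares over models (1.1) with at most $k$ principal functions, all of them step functions. Thus $1/N$ plays the role of the bandwidth.

Let $q=p-d$, and let $(B,B_\perp)$ be an orthogonal matrix. We consider
$$\beta(u)=\theta+B\{\gamma(u)+\chi(u)\}+B_\perp b\,\psi(u),\tag{2.1}$$
where $b\in\mathbb R^q$, and $\chi$ and $\psi$ are step functions with $n\int(|\chi|^2+|b|^2\psi^2)=O(N)$. The $d$ functions in $\gamma$ are fixed and strong. The term $\chi$ lets them vary on the same scale as the weak function $\psi$. The null hypothesis is $\psi=0$.

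To measure the last term of (2.1), define
$$W_j=\frac Nn\sum_{U_i\in I_j}X_iX_i^\top,\qquad V_j=(B_\perp^\top W_j^{-1}B_\perp)^{-1}.$$
For $q\times N$ matrices with columns $K_j$ and $K_j'$, put $\langle K,K'\rangle_V=\sum_jK_j^\top V_jK_j'$. Let $\Gamma$ be the $(d+1)\times N$ matrix with columns $N^{-1/2}(1,\gamma(u_j)^\top)^\top$. Small changes of $\theta$ and $B$ generate the space $\mathcal N=\{D\Gamma:D\in\mathbb R^{q\times(d+1)}\}$. Let $\Pi$ be the $V$-orthogonal projection onto its complement, and set
$$\mu=\sigma^{-1}\sqrt{n/N}\;b\,(\psi(u_1),\dots,\psi(u_N)),\qquad\Delta=\|\Pi\mu\|_V^2.\tag{2.2}$$
In the linearized model, $\Delta$ is the noncentrality available to someone who knows $b$ and $\psi$ up to scale.

A sequence of alternatives has *strength* $\lambda$ if $\Delta/\sqrt{Np}\to\lambda$. A test *detects strength* $\lambda$ if its rejection probability tends to 0 along every null sequence and to 1 along every sequence of strength $\lambda$.

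**Theorem 1.** *Suppose conditions (C.1)–(C.3) in the Appendix hold and $0<\lambda<1$. For any test whose null rejection probability tends to 0, there are alternatives of strength $\lambda$ along which its power tends to 0. This remains true if $\theta$, $B$, $\gamma$ and $\sigma$ are known.*

## 3. POWER OF THE PROFILE LEAST-SQUARES CRITERION

With bandwidth $1/N$, the penalty of Jiang et al (2013) for $\Lambda_n$ is $N\log(n/N)$. This is too large for every fixed strength, so we allow any penalty.

**Theorem 2.** *(a) Suppose (C.1)–(C.3) hold and $\lambda>\lambda^*(\kappa)$. There is $\delta>0$, depending only on $\lambda$, $\kappa$ and $\lim p/N$, such that the rule $\Lambda_n>(1+\delta)(\sqrt N+\sqrt p)^2$ detects strength $\lambda$.*

*(b) Suppose (C.1) holds and $0<\lambda<\lambda^*(\kappa)$. There is a fixed design satisfying (C.2) and (C.3), together with a null sequence and alternatives of strength $\lambda$, for which*
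$$\sup_t\big|{\Pr}_{\rm alt}(\Lambda_n>t)-{\Pr}_{\rm null}(\Lambda_n>t)\big|\to0.$$

In part (b), power equals size asymptotically however the penalty is tuned. Table 1 shows that mild variation in the design already produces much of the loss.

Table 1: Values of the factor (1.3)

| $\kappa$ | 1 | 1.1 | 1.25 | 1.5 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\lambda^*(\kappa)$ | 1 | 1.21 | 1.50 | 1.71 | 1.86 | 1.94 | 2 |

The constant comes from a $2\times2$ table. Split a fitted loading into its signal part (row 1) and the rest (row 0). Split the fitted function in the same way (columns 1 and 0). Let $\pi_{kl}$ be the resulting shares of the squared norm of the fit, and let $\phi=\lim\sqrt{p/N}$. The proofs lead to the following expression for the attainable value of $(\Lambda_n/N)^{1/2}$:
$$\Psi(\pi)=\sqrt{\lambda\phi\pi_{11}}+\nu_1+\phi\nu_2,\qquad\nu_1=\sqrt{\pi_{00}+\pi_{10}},\quad\nu_2=\sqrt{\pi_{00}+\pi_{01}}.\tag{3.1}$$
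Fitting noise alone gives $1+\phi$. A constant design forces the odds ratio of the table to be 1, while a varying design can lower it to $\kappa^{-2}$. Moving toward the signal then gives up more fitted noise for the same gain.

## 4. REFINEMENT BASED ON BALANCED SCORES

Fit the model with $d$ principal functions. Denote the residuals by $\hat\varepsilon_i$, and the estimates of $B_\perp$ and $V_j$ by $\hat B_\perp$ and $\hat V_j$. Let $\hat F$ be the $q\times N$ matrix of scores
$$\hat F_j=(\hat\sigma_d\sqrt n)^{-1}\hat B_\perp^\top\sum_{U_i\in I_j}X_i\hat\varepsilon_i.$$
Group the cells into $J$ consecutive blocks whose sizes differ by at most one. Let $\bar V_k$ be the average of $\hat V_j$ over block $k$, and let $P_J$ project $\mathbb R^N$ onto the vectors that are constant on blocks.

Let $\mathcal A_J$ be the finite set of vectors $a\in\mathbb R^J$ whose entries are positive integer multiples of $J^{-3}$ and average to one. For $a\in\mathcal A_J$ and $0<\rho<1$, define
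$$\Sigma_a=\frac1J\sum_ka_k\bar V_k,\qquad\ell_k=\frac1q\operatorname{tr}(\bar V_k\Sigma_a^{-1}),\qquad z_k=\rho\Big(\frac{Na_k}{q\ell_k}\Big)^{1/2},\tag{4.1}$$
and
$$M_n=\max_{a\in\mathcal A_J}\lambda_{\max}\begin{pmatrix}-\Sigma_a-J^{-1}\sum_kz_k\bar V_k&\hat F(I-P_J)\\(I-P_J)\hat F^\top&-\operatorname{diag}(z_k^{-1}+q\ell_k/N)\end{pmatrix},$$
where the $k$th diagonal entry is repeated over block $k$.

The diagonal corrections are of the kind used by Pak et al (2023). The scaling is related to that of Tyler (1987) and to the biwhitening of Landa et al (2022). The point of the scan is that one weight vector, determined by how the signal is spread over the index range, works for every loading.

Low frequencies are tested separately. For $y$ with independent $N(0,V_j^{-1})$ columns, put $e_n=N^{-1}E\|(V_j(\Pi y)_j)_j\,P_J\|_F^2$. Let $\hat e_n$ be the same quantity computed from $\hat V_j$ and the fitted principal functions. We reject when
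$$M_n>J^{-3/4}\qquad\text{or}\qquad\|\hat FP_J\|_F^2>\hat e_n+J^{-2}.\tag{4.2}$$

**Theorem 3.** *Suppose (C.1)–(C.3) hold. Let $1<\lambda_1\le\lambda_2<\infty$ and $\rho=\lambda_1^{-1/2}$. For every sufficiently large fixed $J$, the test (4.2) detects every strength in $[\lambda_1,\lambda_2]$.*

Theorems 1 and 3 place the detection boundary at strength 1 for each design. For strengths between 1 and $\lambda^*(\kappa)$, the test (4.2) is consistent in the example of Theorem 2(b), where $\Lambda_n$ has no power beyond its size.

## 5. CONCLUSION

Under our conditions, dependence between the predictors and the index leaves the detection boundary for a principal function unchanged. It can nevertheless raise the signal needed by profile least squares by the factor (1.3). Since $\Delta$ is proportional to $n$, this factor can be read as a ratio of sample sizes at given $p$ and $N$.

The results are asymptotic and concern the choice between $d$ and $d+1$. The factor is a worst case over designs and alternatives, and a particular design may lose less. The grid $\mathcal A_J$ is large, and we have not studied the test numerically. Kernel fits and non-Gaussian errors are not covered.

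## APPENDIX: TECHNICAL DETAILS

We use the following conditions, in which $\|\cdot\|$ is the operator norm.

(C.1) (*Dimensions and strong functions*). The quantities $d\ge0$, $\sigma$ and $\gamma$ are fixed. The function $\gamma$ is Lipschitz, and $1,\gamma_1,\dots,\gamma_d$ are linearly independent. Moreover, $N\to\infty$, $p/N\to\phi^2\in(0,\infty)$ and $n/N^{7/3}\to\infty$.

(C.2) (*The design*). There are matrix functions $W(u)$, with $I\preceq W(u)\preceq\kappa I$ and $\|W(u)-W(u')\|\le L|u-u'|$ for fixed $\kappa$ and $L$, such that $\max_j\|W_j-W(u_j)\|\to0$.

(C.3) (*Discretization*). The vectors $r_j=\sqrt{N/n}\sum_{U_i\in I_j}X_iX_i^\top B\{\gamma(U_i)-\gamma(u_j)\}$ satisfy $\sum_j|r_j|^2=o(N)$.

Condition (C.3) is void if $d=0$ or if every $U_i$ is a midpoint. For an i.i.d. design, suppose that $U$ is uniform, $|X|^2=O(p)$, $E(XX^\top|U=u)=W(u)$, $\gamma$ is twice continuously differentiable and $n=o(N^5)$. Then (C.2) holds in probability by the matrix Bernstein inequality, and (C.3) does because $E\sum_j|r_j|^2=O(nN^{-4}+1)$.

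We set $\sigma=1$ and $\tau=\kappa^{-2}$. The abbreviation w.h.p. means with probability tending to one. Constants $c$ and $C$ do not depend on $n$ or $J$. The matrix $V(u)=\{B_\perp^\top W(u)^{-1}B_\perp\}^{-1}$ is Lipschitz and satisfies $I\preceq V(u)\preceq\kappa I$.

**Lemma 1.** *There is a matrix $y$ with columns $y_j=\mu_j+V_j^{-1/2}\xi_j$, where the $\xi_j$ are independent $N(0,I_q)$, such that*
$$T=\max_{v,g}\frac{\langle y,\Pi(vg^\top)\rangle_V^2}{\|\Pi(vg^\top)\|_V^2}\quad\text{and}\quad F=N^{-1/2}\big(V_j(\Pi y)_j\big)_j$$
*have the following properties.*

*(i) $\Lambda_n=T+o_p(N)$. The error is $o_p(N^{1/3})$ if every $U_i$ is a midpoint.*

*(ii) For fixed $J$ and a suitable choice of the basis $\hat B_\perp$, which does not affect (4.2), the quantities $\|\hat F-F\|$, $\max_j\|\hat V_j-V_j\|$ and $\hat e_n-e_n$ are $o_p(1)$.*

*(iii) Changing each $V_j$ by at most a small $\epsilon$, with the same $\xi_j$, changes $\Delta$ and, w.h.p., $T$ by at most $C\epsilon N$.*

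**Proof.** Identify a step function with $\sqrt{n/N}$ times the matrix of its values. Let $\Theta_0$ correspond to the values $\theta+B\gamma(u_j)$, and let $H_*$ correspond to $B\chi+B_\perp b\psi$. Define $\langle\cdot,\cdot\rangle_W$ as for $V$. The residual sum of squares at $\Theta_0+H$ is a constant minus
$$2\operatorname{tr}(S^\top H)-\|H\|_W^2,\qquad S_j\sim N(W_jH_{*j}+r_j,\,W_j)\ \text{independently}.\tag{A.1}$$
We have $\|S\|=O_p(\sqrt N)$, and all competing $H$ have bounded rank. Hence the maximizers have norm $O_p(\sqrt N)$, and (A.1) is $O_p(\sqrt N)$-Lipschitz on such matrices.

Write $H=BG+B_\perp K$, and let $\Gamma_G$ be $\Gamma$ with $n^{-1/2}G$ added to its last $d$ rows. The singular values of $\Gamma$ and $\Gamma_G$ are bounded away from 0 and $\infty$. The columns of $\Theta_0+H$ lie in an affine space of dimension $d+k$ exactly when $K=D\Gamma_G+K'$ with $\operatorname{rank}K'\le k$. We may take $K'\Gamma_G^\top=0$, so that $\|D\|_F=O_p(\sqrt N)$.

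Replacing $\Gamma_G$ by $\Gamma$, or conversely, moves $H$ by $O_p(N/\sqrt n)$. For $k=0,1$, it therefore changes the maximum of (A.1) by $O_p(N^{3/2}n^{-1/2})=o_p(N^{1/3})$. Deleting the $r_j$ costs $o_p(N)$.

After these changes, maximize over $G$. Up to a constant this leaves $2\langle y,K\rangle_V-\|K\|_V^2$, where $y_j=B_\perp^\top W_j^{-1}S_j$. The difference between the maxima for $k=1$ and $k=0$ is $T$. Both residual variances are $1+o_p(1)$, and they are $1+O_p(n^{-1/2})$ in the midpoint case. This proves (i).

For $k=0$, the linearized problem maximizes a strongly concave quadratic on a linear space. The actual fit is thus within $o_p(\sqrt N)$ of its maximizer, at which $S_j-W_jH_j=B_\perp V_j(\Pi y)_j$. The fitted loading space and the fitted row space of $\Gamma$ are within $O_p(\sqrt{N/n})$ of the true ones. This gives (ii).

For (iii), the matrix $(V_jy_j)_j$ changes by at most $C\epsilon\sqrt N$ in operator norm w.h.p. Each of the two maxima that define $T$ then changes by at most $C\epsilon N$. The bound for $\Delta$ follows from (2.2). □

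Only $\Pi\mu$ enters $T$ and $F$. In the proofs of Theorems 2 and 3 we may therefore write $\mu=b_*g_*^\top$, with $|g_*|=1$ and $\Gamma g_*=0$. Define $\Omega(g)$ by $v^\top\Omega(g)v=\|\Pi(vg^\top)\|_V^2$. If $\Gamma g=0$ and $I\preceq V_j\preceq\kappa I$, then
$$|g|^2I\preceq\Omega(g)\preceq\kappa|g|^2I.\tag{A.2}$$
We denote the average of $V(u_j)$ over block $k$ by $V_{[k]}$. For large $n$, it is within $C/J$ of every $V_j$ in that block.

**Lemma 2.** *Let the $V_k$ be finitely many $q\times q$ matrices between $I$ and $\kappa I$. Let $m_k\ge0$ sum to one, $v\neq0$ and $\nu\in(0,1]$. There is $\Sigma\succ0$, with trace $q$ and condition number at most $\kappa$, such that*
$$\Sigma=\sum_k\frac{m_kV_k}{\operatorname{tr}(V_kR_\Sigma)},\qquad R_\Sigma=(1-\nu^2)\frac{vv^\top}{v^\top\Sigma v}+\frac{\nu^2}q\Sigma^{-1}.$$

**Proof.** The admissible $\Sigma$ form a compact convex set. The right side of the equation, rescaled to trace $q$, maps this set continuously into itself. By Brouwer's theorem, the right side equals $s\Sigma$ for some $\Sigma$ and $s>0$. Taking the trace against $R_\Sigma$ gives $s=1$. □

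For the next lemma, let $G$ have $q$ rows and at most $N$ independent columns $N(0,V_j/N)$. The $V_j$ are bounded and take a bounded number of distinct values. Put
$$\mathbb H=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad\eta(M)=\frac1N\operatorname{diag}\Big(\sum_j(M_{22})_{jj}V_j,\ \big(\operatorname{tr}V_jM_{11}\big)_j\Big).$$
The map $\eta$ preserves positivity and is self-adjoint for the trace inner product. Let $Z\succeq0$ be deterministic, bounded and block diagonal, and put $\mathcal T(M)=Z\eta(M)Z$.

**Lemma 3.** *(i) If $Z\succ0$, then $\lambda_{\max}\{\mathbb H-Z^{-1}-\eta(Z)\}\le o_p(1)$.*

*(ii) Let $x_0$ be deterministic and bounded. Suppose $\operatorname{tr}\mathcal T^j(x_0x_0^\top)$ decays geometrically in $j$, uniformly in $n$, and let $R=\sum_{j\ge0}\mathcal T^j(x_0x_0^\top)$. There is a random vector $x$ such that, for all bounded deterministic $f$ and $M$,*
$$f^\top x=f^\top x_0+o_p(1),\quad x^\top Mx=\operatorname{tr}(MR)+o_p(1),\quad x^\top\mathbb Hx=2\operatorname{tr}\{Z\eta(R)\}+o_p(1).$$

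**Proof.** Write $\mathbb H=\sum_i\zeta_iA_i$ with independent standard normal $\zeta_i$. Its free model is $\mathcal L+\mathcal L^*$, where $\mathcal L=\sum_iA_i\otimes l_i$ and the $l_i$ are the creation operators on the full Fock space. We have $\mathcal L^*M\mathcal L=E(\mathbb HM\mathbb H)$. This equals $\eta(M)$ for block diagonal $M$, and $\eta(M)+O(N^{-1/2})$ for bounded $M$.

(i) As in Lehner (1999),
$$Z^{-1}+\eta(Z)-\mathcal L-\mathcal L^*=(Z^{-1/2}-Z^{1/2}\mathcal L)^*(Z^{-1/2}-Z^{1/2}\mathcal L)\succeq0.$$
Theorem 2.1 of Bandeira et al (2023) applies to a Gaussian symmetric matrix of order $O(N)$ with arbitrary mean. It states that w.h.p. the spectrum is within $O\{(\|\operatorname{Cov}\mathbb H\|\,\|E\mathbb H^2\|)^{1/4}\log^{3/4}N\}$ of the spectrum of the free model. Here $\|\operatorname{Cov}\mathbb H\|=O(1/N)$ and $\|E\mathbb H^2\|=O(1)$, which proves (i).

(ii) We use a linear version of the iteration of Bolthausen (2014):
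$$x_{-1}=0,\qquad x_{j+1}=Z\{\mathbb Hx_j-\eta(Z)x_{j-1}\}.$$
In the free model, $x_j=(Z\mathcal L)^jx_0$ lies in the $j$th level of the Fock space. There we have
$$\langle f,x_j\rangle=0\ \ (j\ge1),\qquad\langle x_i,Mx_j\rangle=1_{\{i=j\}}\operatorname{tr}\{M\mathcal T^j(x_0x_0^\top)\}+o(1).$$
Also, $\langle x_i,(\mathcal L+\mathcal L^*)x_j\rangle$ vanishes unless $|i-j|=1$, and it equals $\langle x_j,\eta(Z)x_j\rangle$ when $i=j+1$.

These values transfer to $\mathbb H$. Consider $f^\top M_0\mathbb HM_1\cdots\mathbb HM_kf'$ with fixed $k$ and bounded deterministic factors. In Wick's formula, each pairing contributes a bounded number of terms of the form $N^{-k/2}$ times a bounded bilinear form times traces of bounded matrices. A crossing pairing produces fewer than $k/2$ traces and is $O(1/N)$. The noncrossing pairings sum to the free value. The variance is $O(1/N)$ by the Gaussian Poincaré inequality.

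Now take $x=\sum_{j\le m}x_j$, with $m\to\infty$ sufficiently slowly. □

**Lemma 4.** *Consider $2\times2$ probability tables $\pi$, with the notation of (3.1).*

*(i) If $\lambda<\lambda^*(\kappa)$ and $\pi_{11}\pi_{00}\le\tau\pi_{10}\pi_{01}$, then $\Psi(\pi)<1+\phi$ unless $\nu_1=\nu_2=1$.*

*(ii) If $\lambda>\lambda^*(\kappa)$, there are $\nu_1,\nu_2\in(0,1)$ and $\delta_0>0$ such that every table with these values and $\pi_{11}\pi_{00}\ge\tau\pi_{10}\pi_{01}$ has $\Psi(\pi)\ge1+\phi+\delta_0$.*

*Moreover, $\lambda^*(\kappa)\le1/\tau$.*

**Proof.** Put $s=1-\nu_1$ and $t=1-\nu_2$. Then $\pi_{11}\pi_{00}-\tau\pi_{10}\pi_{01}=f(\pi_{11})$, where
$$f(x)=x\{1-s(2-s)-t(2-t)+x\}-\tau\{s(2-s)-x\}\{t(2-t)-x\}.$$
The function $f$ is convex, and $f(0)<0$ if $st>0$. Expansion gives $f(mst)=st\,\Phi_m$, with
$$\Phi_m=(1-\tau)m(s^2+t^2)+\{(1-\tau)m^2-\tau\}st-2\{(1-\tau)m-\tau\}(s+t)+m-4\tau.$$
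Take $m=4/\lambda^*(\kappa)$ and write $\varsigma=\sqrt{1-\tau}$. If $\tau<3/4$, then $m=1+1/\varsigma$ and
$$\Phi_m=m\{\varsigma(s+t)-2\varsigma+1\}^2.$$
If $\tau\ge3/4$, then $m=4\tau$ and
$$\Phi_m=4\tau(1-\tau)(s+t)^2+\tau(4\tau-3)\{2(s+t)-(4\tau-3)st\}.$$
In both cases $\Phi_m\ge0$ on $[0,1]^2$. Its value at the origin gives $\lambda^*\le1/\tau$.

In (i), convexity gives $\pi_{11}\le mst$, which is trivial if $st=0$. Hence
$$\sqrt{\lambda\phi\pi_{11}}\le2\sqrt{(\lambda/\lambda^*)\phi st}\le\sqrt{\lambda/\lambda^*}\,(s+\phi t),$$
and (i) follows.

In (ii), take $s=\phi t$. If $\tau<3/4$, choose $s+t=2-1/\varsigma\in(0,1)$ and $m'=m$. If $\tau\ge3/4$, choose $m'\in(4/\lambda,m)$ and then $t$ small. In both cases $\Phi_{m'}\le0$, so $\pi_{11}\ge m'st$. Therefore $\Psi(\pi)-1-\phi\ge(\sqrt{\lambda m'}-2)s>0$. □

**Proof of Theorem 1.** We use the second moment method, with a prior adapted to the design. Apply Lemma 2 to $V_1,\dots,V_N$, with equal weights, $\nu=1$ and a slightly larger $\kappa$. Put
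$$\ell_j=\operatorname{tr}(V_j\Sigma^{-1})/q,\qquad\tilde V_j=\Sigma^{-1/2}V_j\Sigma^{-1/2}/\ell_j.$$
The $\tilde V_j$ are bounded, have trace $q$, and average to $I$.

Let $v$ be uniform on the unit sphere, and let the $s_j$ be independent random signs. Take
$$\mu_j=(\lambda\sqrt{q/N})^{1/2}s_j\ell_j^{-1/2}\Sigma^{-1/2}v,\qquad H_{*j}=W_j^{-1}B_\perp V_j\mu_j.$$
Since $B_\perp^\top H_{*j}=\mu_j$, this defines an alternative of the form (2.1).

Concentration on the sphere gives $\max_j|v^\top\tilde V_jv-1|\le q^{-1/4}$ w.h.p. Also,
$$E\|\mu-\Pi\mu\|_V^2\le CE\Big\|\sum_jV_j\mu_j\Gamma_j^\top\Big\|_F^2=O(1).$$
Condition the prior on the first bound and on $\|\mu-\Pi\mu\|_V^2\le\sqrt N$. Every sequence in its support then has strength $\lambda$.

Let $\mathcal R$ be the likelihood ratio of this mixture with respect to $\chi=\psi=0$. For two independent draws from the prior, $\langle H_*,H_*'\rangle_W=\langle\mu,\mu'\rangle_V$. Thus $E_0\mathcal R^2=E\exp\langle\mu,\mu'\rangle_V$. Drop all the conditioning except that on $v$, and use $\cosh x\le e^{x^2/2}$. This gives
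$$E_0\mathcal R^2\le\{1+o(1)\}E\exp(\lambda^2q\,v'^\top K_vv'/2),\qquad K_v=\frac1N\sum_j\tilde V_jvv^\top\tilde V_j.$$
We have $\operatorname{tr}K_v\le C$. By the Cauchy–Schwarz inequality,
$$K_v\preceq\frac1N\sum_j(v^\top\tilde V_jv)\tilde V_j\preceq(1+q^{-1/4})I.$$
By Jensen's inequality, replacing $\sqrt q\,v'$ by a standard normal vector increases the expectation. Given $v$, it then equals $\det(I-\lambda^2K_v)^{-1/2}$, which is bounded because $\lambda<1$.

Hence $E_0\mathcal R^2=O(1)$. By the Cauchy–Schwarz inequality, the average power of the test tends to 0. □

**Proof of Theorem 2(a).** By Lemma 1, replacing each $V_j$ by its block value changes $T/N$ and $\Delta/N$ by $O(1/J)$. The bounds below do not depend on $J$. We may therefore make this replacement, and let $J\to\infty$ at the end.

*Step 1: the null hypothesis.* Let $\mathcal H_k$ consist of the vectors supported on block $k$ with $\Gamma g=0$. Let $\mathcal H_0$ be the orthogonal complement of $\mathcal H_1\oplus\dots\oplus\mathcal H_J$. Its dimension is at most $J(d+1)$.

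It suffices to maximize over unit $g$ with $\Gamma g=0$. Write $g=g_0+\sum_{k\ge1}s_ke_k$, with $g_0\in\mathcal H_0$ and unit $e_k\in\mathcal H_k$. Then
$$\|\Pi(vg^\top)\|_V^2=v^\top\Sigma v,\qquad\Sigma=\Omega(g_0)+\sum_ks_k^2V_{[k]}.$$

Fix $g_0$ and the $s_k$, and restrict $v$ to $v^\top\Sigma v=1$. We follow the comparison of Gordon (1988). For unit $e$ and $e'$,
$$\|xe^\top-x'e'^\top\|_F^2\le|x-x'|^2+\big||x|e-|x'|e'\big|^2.$$
The increments of $\langle y,\Pi(vg^\top)\rangle_V$ are therefore dominated by those of
$$\zeta^\top\Sigma^{1/2}v+\sum_ks_k|V_{[k]}^{1/2}v|\,\zeta_k^\top e_k,$$
where $\zeta$ and the $\zeta_k$ are independent standard normal vectors. By the Sudakov–Fernique and Cauchy–Schwarz inequalities, the expected maximum is at most $\sqrt q+\sqrt N$. Deviations from the expectation are $O_p(1)$ by Gaussian concentration.

The pair $(g_0,s)$ ranges over a bounded set of bounded dimension. By (A.2), the standardized process is w.h.p. $C\sqrt N$-Lipschitz in $g$. Arbitrarily fine finite nets now give
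$$\sqrt{T/N}\le1+\phi+o_p(1).\tag{A.3}$$

*Step 2: the alternative.* Shrink each $\mathcal H_k$, $k\ge1$, by also requiring orthogonality to $g_*$. Its dimension is $N_k=N/J+O(1)$. Put $V_{[0]}=\Omega(g_*)$, and take $g=tg_*+\sum_{k\ge1}g_k$ with $g_k\in\mathcal H_k$. The components of $\Pi(vg^\top)$ are $V$-orthogonal, so
$$\sqrt{T/N}\ge\frac{N^{-1/2}t\,v^\top V_{[0]}b_*+v^\top Gg}{\big(t^2v^\top V_{[0]}v+\sum_{k\ge1}|g_k|^2v^\top V_{[k]}v\big)^{1/2}}.\tag{A.4}$$
Here $g$ is expressed in orthonormal coordinates. The matrix $G$ is as in Lemma 3, with one column of type $V_{[0]}$ and $N_k$ columns of type $V_{[k]}$.

Take $\nu_1$ and $\nu_2$ from Lemma 4(ii). Apply Lemma 2 with the vector $b_*$, with $\nu=\nu_2$, and with weights $m_0=1-\nu_1^2$ and $m_k=\nu_1^2/J$. Write
$$R_\Sigma=b_1b_1^\top+R_0,\qquad R_0=\nu_2^2\Sigma^{-1}/q,\qquad t_k=\operatorname{tr}(V_{[k]}R_\Sigma),\qquad s_k=\sqrt{m_k/t_k},$$
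where $b_1$ is a positive multiple of $b_*$. Define
$$x_0=(b_1^\top,s_0,0)^\top,\qquad R=x_0x_0^\top+\operatorname{diag}\big(R_0,\,0,\,(s_k^2I_{N_k}/N_k)_k\big),$$
$$Z=\operatorname{diag}\Big(\nu_2\sqrt{N/q}\,\Sigma^{-1},\,0,\,\big(s_k\sqrt{N/(N_kt_k)}\,I_{N_k}\big)_k\Big).$$
Then $\eta(R)=N^{-1}\operatorname{diag}(\Sigma,t_0,(t_kI_{N_k})_k)$, and hence $R=x_0x_0^\top+\mathcal T(R)$.

Because $\nu_1,\nu_2<1$, we have $\eta(x_0x_0^\top)\succeq c\,\eta(R)$. Positivity then gives $\eta(\mathcal T^jR)\preceq(1-c)^j\eta(R)$. So Lemma 3(ii) applies, with this $R$.

Use its vector $x$ as $(v,g)$ in (A.4). The squared denominator is $\sum_ks_k^2t_k+o_p(1)=1+o_p(1)$. The noise term is
$$v^\top Gg=\operatorname{tr}\{Z\eta(R)\}+o_p(1)=\nu_1+\phi\nu_2+o_p(1).$$
With $\Sigma'=\sum_{k\ge1}s_k^2V_{[k]}$, consider the table
$$\pi_{11}=s_0^2b_1^\top V_{[0]}b_1,\quad\pi_{10}=b_1^\top\Sigma'b_1,\quad\pi_{01}=s_0^2\operatorname{tr}(V_{[0]}R_0),\quad\pi_{00}=\operatorname{tr}(\Sigma'R_0).$$
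It has the prescribed $\nu_1$ and $\nu_2$. Its odds ratio is at least $\kappa^{-2}$, since $V_{[0]}$ and $\Sigma'$ have condition numbers at most $\kappa$.

The signal term in (A.4) is $(\pi_{11}\Delta/N)^{1/2}+o_p(1)$. Lemma 4(ii) gives $\sqrt{T/N}\ge1+\phi+\delta_0-o_p(1)$. Together with (A.3), this proves (a). □

**Proof of Theorem 2(b).** Let $\epsilon>0$ be a small constant, chosen below. Take
$$W(u)=BB^\top+B_\perp\operatorname{diag}\{a_1(u),a_2(u)I_{q-1}\}B_\perp^\top.$$
Here $(a_1,a_2)$ equals $(1,\kappa)$ on $[0,\epsilon]$, equals $(\kappa,1)$ on $[2\epsilon,1]$, and is linear in between. Put every $U_i$ at a midpoint. Since $n/N\gg p$, the $X_i$ can be chosen so that $W_j=W(u_j)$.

Let $b_*$ point along the first coordinate. Let $g_*$ be any unit vector supported on $[0,\epsilon]$ with $\Gamma g_*=0$. The argument below also covers the null case $\Delta=0$.

*Step 1: reduction to one Wishart matrix.* The rows of $y$ decouple. On $\mathbb R^N$ modulo the row space of $\Gamma$, define
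$$|g|_i^2=\min_x\sum_ja_i(u_j)(g-\Gamma^\top x)_j^2,\qquad i=1,2.$$
Use coordinates in which $|\cdot|_2$ is Euclidean, and write $|g|_1^2=\kappa\,g^\top Ag$. Then $\tau I\preceq A\preceq I$.

The direction $e$ of $g_*$ attains the lower bound, so $Ae=\tau e$. Vectors supported on $[2\epsilon,1]$ with $\Gamma g=0$ attain the upper bound. Thus $A=I$ on a subspace $\mathcal E\perp e$ of codimension at most $3\epsilon N$. Maximizing over the loading gives
$$T=\max_{|g|=1}\Big\{|\Xi g|^2+\frac{(f^\top g)^2}{g^\top Ag}\Big\},\qquad f=\sqrt{\tau\Delta}\,e+A^{1/2}\zeta.\tag{A.5}$$
Here $\Xi$ is a $(q-1)\times(N-d-1)$ standard Gaussian matrix, and $\zeta$ is an independent standard normal vector. We shall prove that w.h.p.
$$\|\Xi\|^2\le T\le\|\Xi\|^2+N^{1/6}.\tag{A.6}$$
The lower bound is immediate.

Let $e'$ be the direction of the projection of $\zeta$ on $\mathcal E$. For unit $g$, put $x_1=|e^\top g|$ and $x_2=|e'^\top g|$, and let $x_3$ be the length of the projection of $g$ on $\mathcal E\cap e'^\perp$. Then $w=g^\top Ag$ satisfies
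$$x_1^2+x_2^2+x_3^2\le1,\qquad\max(\tau,\ \tau x_1^2+x_2^2+x_3^2)\le w\le1.\tag{A.7}$$
Since $\tau\lambda<1$, we can fix $\alpha<1$ with $\alpha^2>(1+\tau\lambda\phi)/(1+\phi)$.

*Step 2: the case $x_3>\alpha$.* This is a resolvent argument of the type used for subcritical perturbations (Benaych-Georges et al, 2011). Let $Q=(\|\Xi\|^2+N^{1/6})I-\Xi^\top\Xi$.

Eigenvalue rigidity (Bloemendal et al, 2014) implies that w.h.p. the $i$th eigenvalue of $\Xi^\top\Xi$ is at least $cN^{1/3}i^{2/3}$ below the first, for all $i\ge N^{1/12}$. The first $N^{1/12}$ eigenvalues contribute at most $N^{-1/12}$ to $\operatorname{tr}Q^{-1}$. It follows that $\operatorname{tr}Q^{-1}$ converges in probability to the Marchenko–Pastur Stieltjes integral at the upper edge, which is $1/(1+\phi)$. Also, $\operatorname{tr}Q^{-2}\le N^{-1/6}\operatorname{tr}Q^{-1}=o_p(1)$.

The matrix $Q$ is orthogonally invariant and independent of $f$, and $|f|^2\le N\{1+\tau\lambda\phi+o_p(1)\}$. Hence w.h.p.
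$$f^\top Q^{-1}f\le\frac{1+\tau\lambda\phi}{1+\phi}+o_p(1)<\alpha^2.$$
If $x_3>\alpha$, then $w>\alpha^2$, and the Cauchy–Schwarz inequality gives $(f^\top g)^2/w\le g^\top Qg$. This is the upper bound in (A.6) for such $g$.

*Step 3: the case $x_3\le\alpha$.* For a set $\mathcal G$ of unit vectors, Gordon's inequality states that $E\max_{\mathcal G}|\Xi g|$ is at most $\sqrt q$ plus the Gaussian width of $\mathcal G$. Apply it given $\zeta$, on a fine partition of the range of $x_3$, and use Gaussian concentration. We obtain w.h.p., for all unit $g$,
$$|\Xi g|\le\sqrt N(\phi+x_3+2\sqrt\epsilon).$$
Splitting $\zeta$ along $\mathcal E$ and its complement gives, also w.h.p.,
$$|f^\top g|\le\sqrt N(\sqrt{\tau\lambda\phi}\,x_1+x_2+2\sqrt\epsilon).$$
The objective in (A.5) is thus at most $N(\Upsilon+C\sqrt\epsilon)$, where $C$ does not depend on $\epsilon$ and
$$\Upsilon=(\phi+x_3)^2+(\sqrt{\tau\lambda\phi}\,x_1+x_2)^2/w.$$

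Write $\sqrt\Upsilon=s_0(\phi+x_3)+s_1(\sqrt{\tau\lambda\phi}\,x_1+x_2)$, with $s_0,s_1\ge0$ and $s_0^2+s_1^2w=1$. With $r^2=x_2^2+x_3^2$, define
$$\pi_{11}=\tau s_1^2x_1^2,\quad\pi_{10}=s_1^2(w-\tau x_1^2),\quad\pi_{01}=s_0^2(1-r^2),\quad\pi_{00}=s_0^2r^2.$$
By (A.7), $\pi_{11}\pi_{00}\le\tau\pi_{10}\pi_{01}$. Moreover,
$$\nu_2=s_0,\qquad\nu_1\ge r(s_0^2+s_1^2)^{1/2}\ge s_0x_3+s_1x_2.$$
So $\sqrt\Upsilon\le\Psi(\pi)$, and Lemma 4(i) gives $\sqrt\Upsilon<1+\phi$ unless $s_0=1$. In that case $\sqrt\Upsilon=\phi+x_3<1+\phi$ as well.

By compactness, $\Upsilon$ stays a fixed distance below $(1+\phi)^2$ on the part of (A.7) with $x_3\le\alpha$. Since $\|\Xi\|^2/N\to(1+\phi)^2$, a sufficiently small $\epsilon$ completes the proof of (A.6).

By (A.6) and Lemma 1(i), $\Lambda_n=\|\Xi\|^2+o_p(N^{1/3})$ under both hypotheses. After centering and scaling by a constant of order $N^{1/3}$, $\|\Xi\|^2$ converges to the continuous Tracy–Widom law (Johnstone, 2001). This proves (b). □

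**Proof of Theorem 3.** By Lemma 1(ii), for fixed $J$ we may replace $\hat F$, $\bar V_k$ and $\hat e_n$ by $F$, $V_{[k]}$ and $e_n$.

*Step 1: approximations and size.* The matrix $FP_J$ is Gaussian, with covariance of norm $O(1/N)$ in a space of dimension $Jq$. Hence
$$\|FP_J\|_F^2=e_n+\|(EF)P_J\|_F^2+o_p(1).\tag{A.8}$$
Next, $\Pi y=y-D\Gamma$ with $\|D\|_F\le C\sqrt N$ w.h.p. The matrix $(V_jD\Gamma_j)_j$ is within $C\sqrt N/J$ of a matrix that is constant on blocks, and $I-P_J$ annihilates the latter.

Choose orthonormal coordinates for the range of $I-P_J$, block by block. Let $g_k$ be the part of $(I-P_J)g_*$ in block $k$. Then w.h.p.
$$\|F(I-P_J)-G-\Theta\|\le C/J,\qquad\Theta=N^{-1/2}(V_{[k]}b_*g_k^\top)_k,\tag{A.9}$$
with $G$ as in Lemma 3.

Put $Z_2=\operatorname{diag}(z_kI)_k$ and $Z=\operatorname{diag}(\Sigma_a^{-1},Z_2)$. In these coordinates, the diagonal part of the matrix defining $M_n$ is $-Z^{-1}-\eta(Z)+o(1)$. The range of $P_J$ contributes only negative eigenvalues.

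Under the null hypothesis, Lemma 3(i) gives $M_n\le C/J+o_p(1)$, since $\mathcal A_J$ is finite. Together with (A.8), this shows that the size tends to 0 when $J$ is large.

*Step 2: low frequencies.* Along any subsequence of alternatives with $\|(EF)P_J\|_F\ge2/J$, the second part of (4.2) rejects w.h.p. We may thus assume the opposite inequality, which implies $\|(\Pi\mu)P_J\|_F\le C\sqrt N/J$.

Write $\Pi\mu=\mu-D_*\Gamma$. Since $\mu\Gamma^\top=0$, we have $D_*\Gamma\Gamma^\top=-(\Pi\mu)\Gamma^\top$. Also, $\|\Gamma-\Gamma P_J\|\le C/J$. It follows that $\|D_*\|_F$, and then $\|\mu P_J\|_F$, are at most $C\sqrt N/J$. Consequently,
$$\tilde\Delta:=\sum_k|g_k|^2b_*^\top V_{[k]}b_*\ge\Delta-CN/J.$$

*Step 3: choice of weights.* Let $h_k=J|g_k|^2b_*^\top V_{[k]}b_*/\tilde\Delta$. These numbers average to one. Apply Lemma 2 with $\nu=1$ and $m_k=h_k^2/\sum_lh_l^2$. After rescaling, it gives nonnegative weights $a_k$ that average to one and satisfy
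$$a_k\ell_k=\frac{h_k^2}{J^{-1}\sum_lh_l^2}\le h_k^2.$$
Round them to a point of $\mathcal A_J$, changing each by at most $J^{-2}$. For this point, $w_k=\sqrt{a_k\ell_k}$ satisfies
$$J^{-1}\sum_kw_k^2=1,\qquad w_k\le h_k+C/J.$$

Let $v=b_*/(b_*^\top\Sigma_ab_*)^{1/2}$ and $t_k=v^\top V_{[k]}v$. Then $J^{-1}\sum_kw_k^2t_k/\ell_k=v^\top\Sigma_av=1$. For large $n$, it follows that
$$\omega:=v^\top\Theta Z_2\Theta^\top v=\frac{\rho\tilde\Delta}{\sqrt{Nq}}\cdot\frac1J\sum_k\frac{w_kh_kt_k}{\ell_k}\ge\rho\lambda-\frac CJ\ge\sqrt{\lambda_1}-\frac CJ.\tag{A.10}$$
The unknown $t_k$ have cancelled, so this bound holds for every loading.

*Step 4: a test vector.* Let $x_0$ have the two blocks $v$ and $Z_2\Theta^\top v$. Since $\|Z_2\|\le C\sqrt J$, we have $|x_0|^2\le1+C\sqrt J\,\omega$. Put
$$D_1=\operatorname{diag}(\Sigma_a^{-1},0)/N,\qquad D_2=\operatorname{diag}(0,(a_kI)_k)/N.$$
Both have bounded trace. By (4.1),
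$$\mathcal T(D_1)=\rho^2D_2,\qquad\mathcal T(D_2)\preceq D_1,\qquad\mathcal T(x_0x_0^\top)\preceq C|x_0|^2(D_1+D_2).$$
Lemma 3(ii) therefore applies, with $\operatorname{tr}R\le C|x_0|^2$.

Let $\mathbb H_\Theta$ be the symmetric matrix with off-diagonal block $\Theta$ and zero diagonal blocks. The matrix $R-x_0x_0^\top=Z\eta(R)Z$ is block diagonal. The vector $x$ of Lemma 3(ii) thus satisfies
$$x^\top\{\mathbb H+\mathbb H_\Theta-Z^{-1}-\eta(Z)\}x=x_0^\top(\mathbb H_\Theta-Z^{-1})x_0+o_p(1)=\omega-1+o_p(1).$$
By (A.9) and (A.10), w.h.p.
$$M_n\ge\frac{\omega-1}{C(1+\sqrt J\,\omega)}-\frac CJ\ge\frac c{\sqrt J}-\frac CJ.$$
For large $J$ this exceeds $J^{-3/4}$, and the test rejects. □
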